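# Coordinate Descent with Any Fixed Balanced Schedule Has Exponential Worst-Case Runtime

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic coordinate descent halves the expected error of a normalized smooth convex function of $d$ variables in $O(d)$ iterations. We show that no fixed sequence of permutations of the coordinates comes close to this guarantee. For every such sequence there is a normalized function on which the same update needs $\exp(d/\mathrm{polylog}\,d)$ iterations. This is nearly tight, since $\exp(O(d))$ iterations always suffice. The lower bound extends to fixed schedules that visit each coordinate neither too rarely nor too often. In particular, with high probability the sequence drawn by stochastic coordinate descent itself fails for $\exp(d^{\Omega(1)})$ iterations on some function chosen afterwards. The hard functions are general smooth convex functions that depend on the schedule, and the $\ell_1$ penalty is zero or extremely small.

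**Keywords:** coordinate descent, derandomization, lower bounds, smooth convex interpolation, L1 regularization

## 1. Introduction

We study coordinate descent for the problem

$$\min_{w\in\mathbb R^d}\ P(w)=C(w)+\lambda\|w\|_1, \tag{1}$$

where $\lambda\ge0$, and $C$ is non-negative, convex and differentiable with

$$C(w+\alpha e^j)\le C(w)+\alpha\,\partial_jC(w)+\tfrac12\alpha^2\qquad\text{for all } w,\alpha,j. \tag{2}$$

Shalev-Shwartz and Tewari (2011) analyzed stochastic coordinate descent (SCD), which updates a uniformly random coordinate at each iteration. Their Theorem 1, whose proof also covers $\lambda=0$, states that for any minimizer $w^\star$,

$$\mathbb E[P(w_T)]-P(w^\star)\le \frac{d\,\big(\tfrac12\|w^\star\|_2^2+P(0)\big)}{T+1}. \tag{3}$$

The bound requires neither strong convexity nor control of the sublevel sets. The authors also reported that cycling through the coordinates worked just as well in their experiments.

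This leaves open what the random choice contributes. A random sequence of coordinates is well mixed, and it is independent of the objective. If mixing were enough, a good sequence could be fixed once and for all. We show that independence is exponentially more powerful than mixing.

Suppose that $\lambda=0$, $\|w^\star\|_2\le1$, $C(w^\star)=0$ and $C(0)=1$. By (3), SCD reaches expected error $1/2$ within $3d$ iterations. Now fix any sequence of permutations, one for each pass. We prove that the worst-case number of iterations $T$ needed to reach error $1/2$ satisfies

$$\exp\!\big(d/\log^{O(1)}d\big)\ \le\ T\ \le\ \exp\big(O(d)\big). \tag{4}$$

This covers the cyclic order, forward-backward sweeps, and reshuffling by any pseudorandom generator with a fixed seed. Up to logarithmic factors in the exponent, the best sequence of permutations is as slow as the worst.

The lower bound, Theorem 2, applies more generally to *balanced* schedules and to moderately reduced step sizes. Section 4 derives consequences for SCD's own sequence, for methods with short random seeds, and for small $\lambda>0$.

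The result has the following limits.

- It concerns schedules fixed in advance. It does not cover adaptive rules such as the greedy one, or schedules that dwell on a subset of the coordinates.
- The hard function satisfies (2), the hypothesis of (3). We do not realize it as the empirical loss of a linear predictor.
- It is a statement about the coordinate update. Deterministic gradient descent has a polynomial guarantee.
- The logarithmic factors are large, and we have not optimized them.

### 1.1 Related Work

#### 1.1.1 Random orders

Nesterov (2012), Richtárik and Takáč (2014) and Lu and Xiao (2015) developed the theory of independent sampling. Li and Sun (2026) proved that a fresh random permutation in each pass matches independent sampling on smooth strongly convex functions. In all of these results the function is fixed before the order is drawn.

#### 1.1.2 Fixed orders

The bounds of Beck and Tetruashvili (2013) and Hong et al. (2017) for cyclic and related orders are polynomial, but they replace $\|w^\star\|_2$ by the radius of the initial sublevel set. Theorem 2 shows that this replacement cannot be undone by choosing a better balanced order.

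Saha and Tewari (2013) obtained a bound in terms of the initial distance under an isotonicity assumption. Their gradient variant takes its step size from the global smoothness constant, and this step can be far smaller than ours. Kamri et al. (2025) studied initial-distance bounds for the cyclic order numerically.

The closest lower bound is that of Sun and Ye (2021), who showed that the cyclic order can be $\Omega(d^2)$ times slower than random sampling on quadratics. Xiao et al. (2021) extended this to two symmetrized methods. Those gaps are polynomial and concern specific orders. Ours is exponential and holds for every balanced order. For finite sums, Woodworth and Srebro (2016) separated all deterministic algorithms from randomized ones by a polynomial factor.

#### 1.1.3 Constructions of hard functions

Fitting a function to prescribed oracle answers goes back to Nemirovski and Yudin (1983). Guzmán and Nemirovski (2015) used smoothed maxima of affine functions for lower bounds. Bolte and Pauwels (2022) used convex interpolation to build counterexamples to convergence.

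For Euclidean smoothness, exact interpolation conditions are known (Taylor et al., 2017). Their natural analogue for (2) is not sufficient (Kamri et al., 2025), so we prove a sufficient condition in Lemma 9. It combines the dual smoothing of Nesterov (2005) with a sum of entropies at different scales. Multiscale entropies were used in online algorithms by Bubeck et al. (2018).

## 2. Coordinate Descent with a Fixed Schedule

A *schedule* is an infinite sequence $j_1,j_2,\ldots$ in $[d]=\{1,\ldots,d\}$. For an integer $\kappa\ge1$, it is *$\kappa$-balanced* if every coordinate occurs

- at least once in any $\kappa d$ consecutive steps, and
- at most $\kappa$ times in any $d$ consecutive steps.

Every concatenation of permutations is 2-balanced.

**Algorithm 1** Coordinate descent with a fixed schedule

> parameters: a schedule $(j_t)$ and a step size $\eta\in(0,1]$
> let $w=0$
> **for** $t=1,2,\ldots$ **do**
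> &emsp; let $j=j_t$ and $v=w[j]-\eta\,\partial_jC(w)$
> &emsp; $w[j]\leftarrow \mathrm{sign}(v)\,(|v|-\eta\lambda)_+$
> **end for**

We write $w_t$ for the vector after step $t$. SCD is the case $\eta=1$ with independent uniform $j_t$.

We call a differentiable convex function $C$ *normalized* if it satisfies (2), $C(0)=1$, and it has a minimizer $w^\star$ with $C(w^\star)=0$ and $\|w^\star\|_2\le1$.

### 2.1 Runtime Guarantee

We begin with the upper bound in (4). The proof charges growth in distance to decrease in error, as in the analysis of AdaBoost by Mukherjee et al. (2013).

**Theorem 1** *Let $C$ be normalized, $\lambda=0$, $\eta=1$ and $\epsilon\in(0,1)$. If every coordinate occurs in any $n$ consecutive steps, then $C(w_t)\le\epsilon$ for all $t\ge17n^3\epsilon^{-16n-2}$.*

**Proof** The function $C-\langle\nabla C(x),\cdot\rangle$ satisfies (2) and is minimized at $x$. Taking the best coordinate step from $y$ gives

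$$\tfrac12\|\nabla C(y)-\nabla C(x)\|_\infty^2\le C(y)-C(x)-\langle\nabla C(x),y-x\rangle .$$

By (2), moving one coordinate by $\alpha$ therefore changes each partial derivative by at most $|\alpha|$.

Let $G_k=C(w_{kn})$, and let $\delta_k$ be the total length of steps $(k-1)n+1,\ldots,kn$. Each partial derivative has absolute value at most $\delta_k$ when its coordinate is visited, so $\|\nabla C(w_{kn})\|_\infty\le2\delta_k$. By (2) and Cauchy-Schwarz,

$$G_{k-1}-G_k\ge\delta_k^2/(2n).$$

In particular, $\delta_k\le\sqrt{2n}$. Put $r_k=\sqrt{2n}+\delta_1+\cdots+\delta_k$. Then $\|w_{kn}-w^\star\|_1\le r_k\le2r_{k-1}$, and convexity gives $G_k\le2\delta_kr_k$. As long as $G_k>\epsilon$,

$$\frac{G_{k-1}}{G_k}\ge1+\frac{\delta_k}{8n\,r_{k-1}}\ge\Big(\frac{r_k}{r_{k-1}}\Big)^{1/(8n)} .$$

Hence $r_k\le\sqrt{2n}\,\epsilon^{-8n}$ and

$$G_{k-1}-G_k\ge\frac{\epsilon^2}{8nr_k^2}\ge\frac{\epsilon^{16n+2}}{16n^2}.$$

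Since $G_0=1$ and $C(w_t)$ is non-increasing, the claim follows. ■

## 3. An Exponential Lower Bound

**Theorem 2** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, $\kappa\ge1$ and $\eta\in(0,1]$, and suppose that $\rho=\kappa\log(d)/\eta$ satisfies $\rho^{110}\le d$. For every $\kappa$-balanced schedule there is a normalized function $C$ on which Algorithm 1, with $\lambda=0$ and step size $\eta$, satisfies*

$$C(w_t)\ge0.9\qquad\text{for all } t\le\exp\big(d/\rho^{110}\big).$$

We prescribe the trajectory and its gradients first, and fit a function afterwards. Each gradient has three parts.

- The *drift* carries the iterate along a slowly expanding curve, on which the objective is almost constant.
- The *hidden part* makes the gradient large enough for a much better point to exist near the origin. It vanishes on coordinates that are about to be visited, so the algorithm never sees it.
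- The hidden part must keep changing, and a smooth convex function can change its gradient only if the iterate experiences curvature. The *pulses* supply this curvature by pushing a few selected coordinates.

### 3.1 Parameters and Pivots

All constants in $O(\cdot)$ are absolute, and $c$ denotes a positive absolute constant that may vary. We take $d_0$ large enough to absorb these constants. Let $L=\lceil\rho\rceil$. Then $L$ is large, $d\ge L^{109}$, and each of $\kappa$, $\log d$ and $1/\eta$ is at most $L$. Set

$$q=L^{16},\qquad h=L^{28},\qquad h_0=L^{48},\qquad \gamma=L^{-50},\qquad \ell=\lfloor d/L^{18}\rfloor,$$

$$F=\lceil\kappa d/q\rceil+1,\qquad H=L^{12}F,\qquad N=\lfloor d/L^{93}\rfloor,\qquad K=\lfloor Fe^N/2\rfloor,$$

$$S=\gamma\ell^2,\qquad \Lambda=S/L^3,\qquad \Gamma=S/L^4,\qquad \tau_k=L^4N+|k|/F,\qquad g_k=\tau_k^{-1/2}.$$

We will use

$$L^2\ell\le F=O(L^3\ell),\quad H=O(d/L^3),\quad \ell\ge L^{90},\quad S\ge dL^{22},\quad \Gamma=\Theta(d^2/L^{90}).$$

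Also $\tau_0\ge L^{19}$ and $\tau_K\le e^N$. In particular, $\tau_k/\tau_l\in[1/2,2]$ whenever $|k-l|\le10H$. For two indices $k,l$ we write $\Delta=|k-l|$ and $\bar g=\max\{g_k,g_l\}$.

Split the steps into consecutive groups of $q$. In group $k$ we select one step $t_k$, called *pivot $k$*, and denote its coordinate by $j(k)$. We require

$$j(k)\ne j(l)\qquad\text{whenever } 0<|k-l|\le3H. \tag{5}$$

To see that this is possible, join two steps by an edge if they have the same coordinate and lie in different groups at distance at most $3H$. By balance, every degree is at most $\kappa\lceil(6H+1)q/d\rceil=O(L^{14})\le q/2$.

Haxell (2001) proved that if the vertices of a finite graph are partitioned into classes of size at least twice the maximum degree, then some independent set meets every class. This gives (5) for any finite number of groups, and compactness gives it for all groups.

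*Segment $k$* consists of steps $t_{k-1}+1,\ldots,t_k$, where $t_0=0$. Any $r$ consecutive segments contain between $(r-1)q$ and $(r+1)q$ steps. Hence any $F$ consecutive segments visit every coordinate. Let $V_j$ be the set of segments that visit $j$, and let $\Pi_j=\{k:j(k)=j\}$.

Finally, let $u,n:[1,\infty)\to\mathbb R^D$ be the curves of Lemma 10 in Appendix B, where $D=O(L)$. Partition $[d]$ into blocks $B_0,\ldots,B_D$, each of size at least $cd/L$. We identify a vector in $\mathbb R^{D+1}$ with the vector in $\mathbb R^d$ that takes the corresponding constant value on each block.

### 3.2 The Prescribed Gradients

We will define vectors $a_k=a_k^{\rm pul}+a_k^{\rm dr}+a_k^{\rm hid}$ for $k\ge1$. They determine a path by

$$w_0=0,\qquad w_t=w_{t-1}-a_k[j_t]\,e^{j_t}\quad\text{for step $t$ in segment $k$}. \tag{6}$$

We call these points $w_{t-1}$ the *query points* of segment $k$.

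Join consecutive points by line segments, and cut the resulting path at the midpoint of every pivot step. Call the $k$th piece *phase $k$*. It contains the query points of segment $k$.

Let $A_1(w)=\langle a_1,w\rangle$. Let $A_{k+1}$ be the affine function with gradient $a_{k+1}$ that agrees with $A_k$ at the midpoint of pivot $k$. Along the path, let $f$ denote the value of $A_k$ in phase $k$. Then $f$ is continuous and starts at $0$.

**Pulses.** The segments within distance $\ell$ of $i$ contain at most $d$ steps. So they contain at most $\kappa-1$ visits to $j(i)$ besides pivot $i$. We can therefore choose $R_i\in\{h_0,2h_0,\ldots,\kappa h_0\}$ such that no $k\in V_{j(i)}$ satisfies $R_i<|k-i|\le R_i+h_0$. Put

$$Z_i=\{k\in V_{j(i)}:|k-i|>R_i\}\ \cup\ \{k\in\mathbb Z:|k-i|\ge\ell\}.$$

Let $\psi_i(k)$ be the number closest to $\gamma(k-i)-1$ whose absolute value is at most $\mathrm{dist}(k,Z_i)/h$. We say that pulse $i$ is *clipped at $k$* if $\psi_i(k)\ne\gamma(k-i)-1$.

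The function $\psi_i$ is $(1/h)$-Lipschitz, is bounded by $2\gamma\ell$, and vanishes on $Z_i$. By the choice of $R_i$,

$$|k-i|\le R_i+h_0/2\quad\Longrightarrow\quad\psi_i(k)=\gamma(k-i)-1\in[-\tfrac32,-\tfrac12]. \tag{7}$$

For signs $s_i\in\{\pm1\}$, define

$$a_k^{\rm pul}=\sum_{i\ge1}s_i\,g_i\,\psi_i(k)\,e^{j(i)} .$$

Pulse $i$ moves its coordinate only at visits in segments within distance $R_i$ of $i$. We call these its *core steps*. There are at most $\kappa$ of them. Each moves in direction $s_i$ by at most $3g_i/2$, and the pivot moves by exactly $g_i$.

The total displacement is thus $s_ig_i\mu_i$, where $\mu_i\in[1,2\kappa]$ does not depend on the signs. We choose the signs greedily so that, for every $j$, all partial sums of $(s_i\mu_i)_{i\in\Pi_j}$ lie in $[-2\kappa,2\kappa]$.

**Drift.** Define

$$\mathrm{cut}(k,Y)=\min\{1,(\mathrm{dist}(k,Y)/\ell-2)_+\},$$

with value $1$ if $Y$ is empty. It is $0$ within distance $2\ell$ of $Y$ and $1$ beyond distance $3\ell$. For integers $p\ge0$, let

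$$W_{j,p}(k)=\mathrm{cut}(k,\Pi_j)\,\Big(1-\frac{\mathrm{dist}\big(k,[(p+1)F,(p+4)F]\big)}{F}\Big)_+ .$$

This vanishes unless $pF<k<(p+5)F$. By (5), it equals $1$ on some $F$ consecutive segments. Let $\overline W_{j,p}$ be the sum of $W_{j,p}(k)$ over all steps that visit $j$, where $k$ is the segment of the step. Then $\overline W_{j,p}\ge1$.

Let $E_0=0$, and let $E_p$ be the decrease of $f$ during phases $(p-1)F+1,\ldots,pF$. Define

$$\delta_p=\Big(\frac{E_p}{\Lambda g_{pF}},\ \frac{u(\tau_0+p+1)-u(\tau_0+p)}{L}\Big),\qquad a_k^{\rm dr}[j]=-\sum_{p\ge0}\delta_p[j]\,\frac{W_{j,p}(k)}{\overline W_{j,p}} .$$

The $p$th term moves the iterate by exactly the block-constant vector $\delta_p$ in total.

**Hidden part.** On each block, $a_k^{\rm hid}$ is a scalar multiple of the vector $(\mathrm{cut}(k,V_j))_j$. We choose the scalars so that

$$\Big(\sum_{j\in B_b}a_k[j]\Big)_{b=0,\ldots,D}=\Lambda\,\big(-g_k,\ n(\tau_k)\big). \tag{8}$$

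This is possible because $\mathrm{cut}(k,V_j)<1$ for only $O(\ell q)=O(d/L^2)$ coordinates, which is less than half of any block.

These definitions are not circular. The hidden part vanishes on every coordinate that moves in phase $k$, so it affects neither the path nor $f$. Moreover, $E_p$ depends only on the pulses and on $\delta_0,\ldots,\delta_{p-1}$.

The intended position in phase $k$, up to a common translation, is

$$U_k=\Big(\sum_{0\le p<k/F}\frac{E_p}{\Lambda g_{pF}},\ \frac{u(\tau_k)}L\Big).$$

**Lemma 3** *The construction has the following properties.*

*(a) $f$ is non-increasing along the path, and $E_p\le d\,g_{pF}^2$.*

*(b) $\|a_k^{\rm dr}\|_\infty=O(g_k/L)$ and $\|a^{\rm dr}_{k+1}-a^{\rm dr}_k\|_\infty=O(g_k/\ell)$.*

*(c) $\|a_k\|_1=O(Sg_k)$ and $\|a_k-a_k^{\rm pul}\|_\infty=O(LSg_k/d)$.*

*(d) $\|a_k/g_k\|_\infty=O(\ell/h)$ and $\|a_{k+1}/g_{k+1}-a_k/g_k\|_\infty=O(1/h)$.*

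*(e) Let $x$ be in phase $k$ and $w$ in phase $l$, and let $y$ be the part of $w-x$ due to pulses. Then $w-x=U_l-U_k+y+\xi$, where $\|y\|_\infty=O(L\bar g)$ and $\|\xi\|_\infty=O(\bar g/L)$.*

**Proof** In phase $k$, every move is opposite in sign to the corresponding entry of $a_k$. For the second half of a pivot step this follows from (7), because the drift vanishes on that coordinate. So $f$ is non-increasing.

We show by induction that $\|\delta_p\|_\infty\le2g_{pF}/L$. For blocks $1,\ldots,D$ this is Lemma 10(a). The phases defining $E_p$ contain $O(Ld)$ steps, each with drift $O(g_{pF}/L)$ by induction. They also contain $O(\kappa F)$ core steps, each of size $O(g_{pF})$. Hence $E_p=O(d/L)\,g_{pF}^2$. Since $\Lambda\ge dL$, this closes the induction and proves (a).

Part (b) follows because at most five terms of the drift are non-zero at once, and each $W_{j,p}$ is $(2/\ell)$-Lipschitz.

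At most $2\ell$ pulses are non-zero at $k$, and they use distinct coordinates. Thus $\|a_k^{\rm pul}\|_1=O(Sg_k)$. Let $\nu_k$ be the vector of block sums of $a_k^{\rm hid}/g_k$. By (8) and Lemma 10(a),

$$\|\nu_k\|_1=O(\Lambda L^3+S+d)=O(S).$$

Each block sum is spread over its block with weights $O(L/d)$. This gives (c) and, together with $|\psi_i|\le2\gamma\ell$, the first bound in (d).

From $k$ to $k+1$, an entry of $a_k^{\rm pul}/g_k$ changes by $O(1/h+\gamma\ell/F)=O(1/h)$. An entry of $a_k^{\rm dr}/g_k$ changes by $O(1/\ell)$. Therefore

$$\|\nu_{k+1}-\nu_k\|_1=O(S/F+\ell/h+d/\ell)=O(\ell/h).$$

The spreading weights change by $O(L/(d\ell))$. So an entry of $a_k^{\rm hid}/g_k$ changes by $O\big(L\ell/(dh)+LS/(d\ell)\big)=O(1/h)$, which proves (d).

For (e), summation by parts and the choice of signs bound the effect of the complete pulses on any coordinate by $O(\kappa\bar g)$. At most two further pulses per coordinate are incomplete. This bounds $y$.

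In phase $k$, the drift terms with $(p+5)F<k$ are complete, and those with $pF\ge k$ have not begun. The $O(1)$ remaining terms have size $O(g_k/L)$. So the accumulated drift is within $O(g_k/L)$ of $U_k-U_0$ in every coordinate. The same holds in phase $l$, which bounds $\xi$. ■

### 3.3 Separation

We now show that, at the query points of segment $l$, the function $A_l$ exceeds every other $A_k$ by a definite amount.

Fix $k\ne l$ in $[K]$, a query point $w$ of segment $l$, and a point $x$ in phase $k$. Then

$$A_l(w)-A_k(w)=f(w)-f(x)-\langle a_k,w-x\rangle=\int_x^w\langle a_r-a_k,\,\mathrm dw\rangle . \tag{9}$$

The integral follows the path, backwards if $l<k$, and $r$ denotes the current phase. Let

$$Q=\int_x^w\langle a_r^{\rm pul}-a_k^{\rm pul},\,\mathrm dw^{\rm pul}\rangle ,$$

where $\mathrm dw^{\rm pul}$ is the motion due to pulses.

**Lemma 4** *If $\Delta\le H$, then $Q\ge c\,\gamma\,g_k^2\min\{\Delta,\ell\}^2$.*

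**Proof** By (5), all relevant pulses use distinct coordinates. Hence $Q$ is a sum over core steps and halves of core steps. A piece of length $\alpha$ that belongs to pulse $i$ and lies in phase $r$ contributes

$$\alpha\,g_i\,\mathrm{sign}(r-k)\,\big(\psi_i(r)-\psi_i(k)\big). \tag{10}$$

Here $|r-i|\le R_i+1$, so (7) applies to $r$. If pulse $i$ is not clipped at $k$, then (10) equals $\alpha g_i\gamma|r-k|$.

*Positive terms.* Let $\Delta'=\min\{\Delta,\lfloor\ell/4\rfloor\}$. For each $m\le\Delta'$, the path between $x$ and $w$ contains half of a pivot step in a phase at distance $m$ from $k$. If $l>k$, take the second half of pivot $k+m-1$. If $l<k$, take the first half of pivot $k-m$.

If $\Delta'\le h_0$, then by (7) none of these pulses is clipped at $k$. Otherwise, a clipped one must have its coordinate visited within $h(1+\gamma\Delta')$ segments of $k$. The number of such coordinates is

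$$O\big(qh(1+\gamma\Delta')\big)=O(L^{44}+L^{-6}\Delta')\le\Delta'/2 .$$

In both cases, the positive terms add up to at least $c\gamma g_k^2\Delta'^2$.

*Negative terms.* Suppose first that $r<k$. Then $\psi_i(k)$ lies between $0$ and $\gamma(k-i)-1$. Both numbers exceed $\psi_i(r)$, so (10) is non-negative.

If $r>k$, then (10) can be negative only when pulse $i$ is clipped at $k$ and $\mathrm{dist}(k,Z_i)<2h$. In that case the term is at least $-O(g_k^2)$. There are two possibilities.

- If $|k-i|\le\ell/2$, then $j(i)$ is visited within $2h$ segments of $k$. Such terms total $O(\kappa qh)g_k^2=O(L^{45})g_k^2$ in absolute value. By (7) they occur only when $\Delta\ge h_0/3$, and then $\gamma\Delta'^2\ge L^{46}/9$.
- If $|k-i|>\ell/2$, then $\Delta\ge\ell/3$, so $\gamma\Delta'^2\ge cS$. Such terms total $O(\kappa H)g_k^2=O(d)g_k^2$ in absolute value.

Thus the negative terms cancel at most half of the positive ones. ■

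Define, for all integers $k$ and $l$,

$$m(k,l)=\frac SL\,\bar g^2\log\Big(1+\frac{\Delta^2}{\ell^2}\Big).$$

Since $\log K=O(N)$ and $\bar g^2\le1/(L^4N)$, we have

$$m(k,l)=O(\Gamma/L)\qquad\text{for } -\ell\le k,l\le K. \tag{11}$$

**Lemma 5** *Let $c_0$ be any constant. If $d$ is large enough, then $A_l(w)-A_k(w)\ge c_0\,m(k,l)$.*

**Proof** Write $G=A_l(w)-A_k(w)$. We distinguish four cases.

*Case 1: $\Delta\le\ell/2$.* Consider a coordinate that moves between $x$ and $w$. Its hidden part vanishes throughout this range of segments. If its pulse part is non-zero anywhere in the range, then its drift also vanishes throughout the range.

So the integral in (9) is $Q$ plus a term that involves only the drift. The range contains $O(q\Delta)$ steps, and by Lemma 3(b) this term is $O(q\Delta^2g_k^2/\ell)$. Since $q/\ell\le L^{-74}$, Lemma 4 gives $G\ge c\gamma g_k^2\Delta^2$. On the other hand, $m(k,l)=O(\gamma g_k^2\Delta^2/L)$.

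For the remaining cases we first derive a common bound. By (8),

$$f(w)-f(x)-\langle a_k,U_l-U_k\rangle=\Gamma\,\langle n(\tau_k),u(\tau_k)-u(\tau_l)\rangle+J,$$

where, by Lemma 3(a),

$$J=\mathrm{sign}(l-k)\sum_{\min\{k,l\}\le pF<\max\{k,l\}}E_p\Big(\frac{g_k}{g_{pF}}-1\Big)\pm O(d\bar g^2).$$

Because $g$ is decreasing, each summand has the sign of $l-k$ or is zero. So $J\ge-O(d\bar g^2)$. Lemma 3(c,e) gives $|\langle a_k,\xi\rangle|=O(S\bar g^2/L)$. Consequently,

$$G\ge\Gamma\,\langle n(\tau_k),u(\tau_k)-u(\tau_l)\rangle-\langle a_k,y\rangle-O(S\bar g^2/L). \tag{12}$$

*Case 2: $\ell/2<\Delta\le H$.* By Lemma 10(c), the first term in (12) is at least $-O(\Gamma Lg_k^2)$. The range contains $O(\kappa H)=O(d/L^2)$ core steps. Therefore

$$-\langle a_k^{\rm pul},y\rangle\ge Q-O(d)g_k^2,\qquad |\langle a_k-a_k^{\rm pul},y\rangle|=O\Big(\frac{LS}d\cdot\frac d{L^2}\Big)g_k^2 .$$

Lemma 4 now gives $G\ge cSg_k^2$. Since $H/\ell=O(L^{15})$, we have $m(k,l)=O(Sg_k^2\log(L)/L)$.

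*Case 3: $\Delta>H$ and $\tau_l/\tau_k\in[1/2,2]$.* Put $z=\Delta/F\ge L^{12}$. By Lemma 3(c,e), $|\langle a_k,y\rangle|=O(LS\bar g^2)$. Since $\Gamma\sqrt z\ge L^2S$, inequality (12) and Lemma 10(c) yield

$$G\ge c\,\Gamma\sqrt z\,g_k^2\ge c\,(S/L)\,z^{1/4}g_k^2 .$$

Since $\Delta/\ell=O(L^3z)$, we have $m(k,l)=O\big((S/L)\,g_k^2\log z\big)$.

*Case 4: $\tau_l/\tau_k\notin[1/2,2]$.* The same estimates give $G\ge\Gamma-O(LS/\tau_0)\ge\Gamma/2$, and (11) applies.

In every case, $G/m(k,l)$ tends to infinity with $L$, uniformly in $k$ and $l$. ■

### 3.4 Proof of Theorem 2

We add the constant function $A_{-\ell}\equiv-\Gamma/2$ to the family, and set $w^\star=-U_1$. By Lemma 10(a),

$$\|w^\star\|_2^2\le d\,\tau_1/L^2=O(d^2/L^{91})\le\Gamma/2. \tag{13}$$

By Lemma 3(a), the total decrease of $f$ over the first $K$ phases is at most

$$\sum_{p\le K/F+1}E_p\le\sum_{p\le K/F+1}\frac d{\tau_0+p}=O(dN)=O(\Gamma/L^3). \tag{14}$$

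Hence $A_l(w)-A_{-\ell}(w)\ge\Gamma/4$ at every query point $w$ of a segment $l\le K$.

Next, let $x$ be in phase $k\le K$. The origin lies in phase 1, so Lemma 3(e) gives $\|x-w^\star-U_k\|_\infty=O(Lg_1)$. By (8), (14) and Lemma 10(b), $\langle a_k,U_k\rangle\ge\Gamma-O(\Gamma/L^3)$. Since $f(x)\le0$,

$$A_k(w^\star)=f(x)-\langle a_k,x-w^\star\rangle\le-\Gamma+O(\Gamma/L^3)+O(LS/\tau_0)\le-\tfrac34\Gamma .$$

Thus $A_{-\ell}(w^\star)-A_k(w^\star)\ge\Gamma/4$.

We apply Lemma 9 of Appendix A to the functions $A_k/\eta$ for $k\in\{-\ell\}\cup[K]$. By Lemma 3(d), its hypothesis holds with $M=O(1/(h\eta))$. The separation that it requires between the unscaled functions $A_l$ and $A_k$ is

$$O\Big(\frac{\log^4\ell}{h^2\eta}\Big)\,\bar g^2\ell^2\log\Big(1+\frac{\Delta^2}{\ell^2}\Big)=O\big(m(k,l)\big),$$

because $L^5/h^2=\gamma/L$. Lemma 5, (11) and the two bounds just proved supply this separation at every query point and at $w^\star$.

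We obtain a differentiable convex function $\hat C$ that satisfies (2) and has two properties:

- At every query point of a segment $l\le K$, we have $\hat C=A_l/\eta$ and $\nabla\hat C=a_l/\eta$.
- $\nabla\hat C(w^\star)=0$ and $\hat C(w^\star)=-\theta$, where $\theta=\Gamma/(2\eta)$.

By induction, Algorithm 1 run on $\hat C$ follows the path (6) for $t_K>e^N$ steps. Finally, put

$$C(w)=1+\hat C(\sqrt\theta\,w)/\theta .$$

This rescaling preserves (2) and divides all iterates by $\sqrt\theta$. By (13), $C$ is normalized. By (14), $C(w_t)\ge1-O(L^{-3})\ge0.9$ for all $t\le e^N$. Since $N\ge d/\rho^{110}$, the proof is complete. ■

## 4. Consequences

The bounds (4) follow from Theorem 1 with $n=2d$ and Theorem 2 with $\kappa=2$. Throughout this section, $\eta=1$ and $d$ is sufficiently large.

The first corollary shows that even a truly random schedule fails once the objective may depend on it.

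**Corollary 6** *Let $T=\lfloor\exp(d^{1/112})\rfloor$, and draw $j_1,\ldots,j_T$ independently and uniformly from $[d]$. With probability at least $1-1/T$, there is a normalized $C$, depending on the draws, on which SCD with these draws and $\lambda=0$ has $C(w_t)\ge0.9$ for all $t\le T$.*

**Proof** Let $\kappa=\lceil3d^{1/112}\rceil$. A given coordinate misses a given window of $\kappa d$ steps with probability at most $e^{-\kappa}$. It occurs more than $\kappa$ times in a given window of $d$ steps with probability at most $1/\kappa!\le e^{-\kappa}$.

By a union bound, none of these events occurs, except with probability $2dTe^{-\kappa}\le1/T$. In that case, continuing the draws cyclically gives a $(\kappa+1)$-balanced schedule. Theorem 2 applies with $\rho^{110}\le d^{111/112}$. ■

The second corollary fixes the function before the random choice is made. It shows that reshuffling needs $d^{1-o(1)}$ random bits to have polynomial expected runtime on all normalized functions.

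**Corollary 7** *Suppose that a sequence of permutations is generated from $b$ uniform random bits, without reference to the objective. There is a normalized $C$ on which, with $\lambda=0$, the expected number of iterations needed to reach error $1/2$ is at least $2^{-b}\exp\big(d/(2\log d)^{110}\big)$.*

**Proof** Apply Theorem 2 to the schedule generated by any one seed. That seed has probability $2^{-b}$. ■

The separation also persists under a small penalty.

**Corollary 8** *Let the schedule and $C$ be as in Theorem 2. For all sufficiently small $\lambda>0$, Algorithm 1 applied to (1) has $P(w_t)-\min P\ge1/2$ for all $t\le\exp(d/\rho^{110})$. On the same problem, SCD reaches expected error $\epsilon$ in $O(d^2/\epsilon)$ iterations.*

**Proof** The finitely many iterates in question depend continuously on $\lambda$, and $\min P\le\lambda\sqrt d$. This proves the first claim. The same inequality shows that every minimizer of $P$ has $\ell_1$ norm at most $\sqrt d$, so (3) proves the second. ■

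Such a restriction on $\lambda$ is necessary. The initial sublevel set of $P$ lies in the $\ell_1$ ball of radius $1/\lambda$, so the sublevel-set bounds of Section 1.1.2 are polynomial in $d$ and $1/\lambda$.

## Appendix A.

The following lemma smooths a maximum of affine functions. It leaves the value and gradient unchanged wherever one function leads by enough.

**Lemma 9** *Let $F\ge\ell\ge2$ and $\tau_0\ge1$, and put $g(z)=(\tau_0+|z|/F)^{-1/2}$. Let $A_k$ be affine functions on $\mathbb R^d$ with gradients $a_k$, indexed by a finite set of integers. Suppose that for some $M>0$ and all $k,l$,*

$$\|a_k/g(k)\|_\infty\le M\ell,\qquad\|a_k/g(k)-a_l/g(l)\|_\infty\le M|k-l| .$$

*There are an absolute constant $c_1$ and a differentiable convex function $\hat C$ satisfying (2) with the following property. If $w$ and $l$ satisfy*

$$A_l(w)-A_k(w)\ge c_1M^2(\log\ell)^4\max\{g(k),g(l)\}^2\,\ell^2\log\Big(1+\frac{(k-l)^2}{\ell^2}\Big)$$

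*for all $k$, then $\hat C(w)=A_l(w)$ and $\nabla\hat C(w)=a_l$.*

**Proof** Let $P_\sigma(z)=\sigma/(\pi(\sigma^2+z^2))$ be the Cauchy density, so that $P_\sigma*P_\sigma=P_{2\sigma}$. Let $\Sigma$ be the set of powers of two in $[1/8,\ell]$, and let $\sigma_*$ be its largest element. We will use the inequality $g(z+v)/g(z)\le\sqrt{1+|v|/\ell}$.

*Step 1: decomposition by scale.* Fix a coordinate $j$. We claim that there are functions $\chi_\sigma$ such that, for all indices $k$ and all real $z$,

$$a_k[j]=\sum_{\sigma\in\Sigma}(\chi_\sigma*P_\sigma)(k),\qquad|\chi_\sigma(z)|=O(M\log\ell)\,\sigma\,g(z). \tag{15}$$

Extend $k\mapsto a_k[j]/g(k)$ to an $M$-Lipschitz function on $\mathbb R$ bounded by $M\ell$. Let $\phi$ be the product of this extension with $g$. Then

$$|\phi(z+v)-\phi(z)|\le3M\,g(z)\min\{|v|,\sqrt{\ell|v|}\}.$$

Integrating against $P_\sigma(v)$ shows that $\phi_\sigma=\phi-\phi*P_\sigma$ obeys the bound in (15). Telescoping gives

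$$\phi=\phi_{1/8}+\sum_{\sigma\in\Sigma,\ \sigma<\sigma_*}\phi_\sigma*P_\sigma+\phi*P_{\sigma_*}.$$

Since $|\phi|\le2M\sigma_*g$, only the first term is not yet of the required form.

Let $\vartheta_m$ be the mass of $P_{1/8}$ on $[m-\frac12,m+\frac12]$. Then $\vartheta_0=\frac2\pi\arctan4>0.84$, and

$$\sum_{m\ne0}\vartheta_m\big(1+\sqrt{|m|}\big)\le0.16+2\int_{1/2}^\infty\frac{\sqrt{2v}}{8\pi v^2}\,\mathrm dv=0.16+\frac1\pi<\frac12 .$$

So convolution with $\vartheta$ has a bounded inverse on sequences $(x_m)$ with the norm $\sup_m|x_m|/g(m)$. Hence, on the integers, $\phi_{1/8}$ equals the convolution of $P_{1/8}$ with a step function bounded by $O(M\log\ell)\,g$. This proves (15).

*Step 2: the function.* For a vector $p$ indexed like the $A_k$, put $\pi_\sigma^p(z)=\sum_kp_kP_\sigma(z-k)$. On the probability simplex, define

$$\Omega(p)=\beta\sum_{\sigma\in\Sigma}\sigma^2\int g^2\,\pi^p_\sigma\log\pi^p_\sigma ,$$

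where $\beta$ is a large absolute constant times $M^2\log^3\ell$. Ratios of shifted Cauchy densities are bounded, so we may differentiate under the integral, even on the boundary of the simplex.

By Cauchy-Schwarz and (15), the second derivative of $\Omega$ in a direction $v$ is

$$\beta\sum_\sigma\sigma^2\int\frac{g^2(\pi^v_\sigma)^2}{\pi^p_\sigma}\ \ge\ \frac\beta{|\Sigma|}\Big(\sum_\sigma\sigma\int g\,|\pi_\sigma^v|\Big)^2\ \ge\ \Big\|\sum_kv_ka_k\Big\|_\infty^2 . \tag{16}$$

Let $\mathbf 1_k$ be the $k$th vertex of the simplex, and define

$$\hat C(w)=\max_p\Phi(p,w),\qquad\Phi(p,w)=\sum_kp_k\big(A_k(w)+\Omega(\mathbf 1_k)\big)-\Omega(p).$$

The function $\hat C$ is convex. Let $p$ attain the maximum at $w$, let $p'$ be arbitrary, and put $a=\sum_kp_ka_k$ and $a'=\sum_kp'_ka_k$. Optimality and (16) give

$$\Phi(p',w)\le\hat C(w)-\tfrac12\|a'-a\|_\infty^2 .$$

Since $\Phi(p',w+x)=\Phi(p',w)+\langle a',x\rangle$, it follows that

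$$0\le\hat C(w+x)-\hat C(w)-\langle a,x\rangle\le\tfrac12\|x\|_1^2 .$$

Thus $\nabla\hat C(w)=a$, and (2) holds.

*Step 3: optimality of a vertex.* By concavity, $\mathbf 1_l$ maximizes $\Phi(\cdot,w)$ if the derivative toward every other vertex is non-positive. Written out, this condition is

$$A_l(w)-A_k(w)\ge\beta\sum_\sigma\sigma^2I_\sigma,\qquad I_\sigma=\int g^2\Big(X\log\frac XY-X+Y\Big), \tag{17}$$

where $X=P_\sigma(\cdot-k)$ and $Y=P_\sigma(\cdot-l)$.

We first check that $\int g^2X=O(g(k)^2)$. If $|k|\le F\tau_0$, then $g^2\le2g(k)^2$ everywhere. Otherwise the same inequality holds for $|z|\ge|k|/2$, and the remaining interval contributes $O(\sigma/|k|)=O(F/|k|)=O(g(k)^2)$. Likewise, $\int g^2Y=O(g(l)^2)$.

Let $\Delta=|k-l|$. We have $|\log(X/Y)|\le2\log(1+\Delta/\sigma)$. If $\Delta\le\sigma$, the parenthesis in (17) is $O(\Delta^2/\sigma^2)\,Y$. If $\Delta>\sigma$, it is at most $2X\log(1+\Delta/\sigma)+Y$. In both cases,

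$$I_\sigma=O\big(\max\{g(k),g(l)\}^2\log(1+\Delta^2/\sigma^2)\big).$$

The function $\sigma^2\log(1+\Delta^2/\sigma^2)$ increases with $\sigma$. Since $\sigma\le\ell$ and $|\Sigma|=O(\log\ell)$, the hypothesis implies (17) when $c_1$ is large enough. ■

## Appendix B.

The following lemma gives a curve $u$ in few dimensions that expands by an exponential factor. Along the way, the vectors $n$ act as approximate outward normals.

**Lemma 10** *Let $L$ be sufficiently large and $3\le N\le e^L$. There are $D=O(L)$ and differentiable curves $u,n:[1,\infty)\to\mathbb R^D$ with the following properties.*

*(a) $\|u(\tau)\|_\infty\le\sqrt\tau$ and $\|u'(\tau)\|_\infty\le2/\sqrt\tau$. The vector $\sqrt\tau\,n(\tau)$ and its derivative have $\ell_1$ norm $O(L^3)$.*

*(b) $\langle n(\tau),u(\tau)\rangle\ge1$.*

*(c) For $\tau,s\in[1,e^N]$,*

$$\langle n(\tau),u(\tau)-u(s)\rangle\ge\begin{cases}\big(c\sqrt{|s-\tau|}-O(L)\big)/\tau&\text{if } s/\tau\in[1/2,2],\\[2pt] 1&\text{otherwise.}\end{cases}$$

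**Proof** We concatenate components $(u_i,n_i)$ for $i=0,\ldots,I$, where $I=\lceil\log_{3/2}N\rceil=O(L)$. Write

$$Y_i=\langle n_i(\tau),u_i(\tau)-u_i(s)\rangle,\qquad z=|s-\tau|,\qquad x=\log(s/\tau).$$

*Component 0.* Let $\omega$ range over $1,\frac12,\ldots,2^{-\lceil\log_2N\rceil-1}$. Define

$$u_0(\tau)=\sqrt\tau\,\Big(1,\ \big(\cos(\omega\log\tau),\ \sin(\omega\log\tau)\big)_\omega\Big),$$

$$\varphi(x)=1-\tfrac12\sin x-L^2\sum_\omega(1-\cos\omega x).$$

The angle subtraction formulas give a vector $n_0(\tau)$ that satisfies (a) and

$$\langle n_0(\tau),u_0(s)\rangle=e^{x/2}\varphi(x).$$

Hence $Y_0=1-e^{x/2}\varphi(x)$.

If $|x|\le\log2$, then $e^{x/2}(1-\frac12\sin x)=1+O(x^2)$. The term $\omega=1$ therefore gives

$$Y_0\ge cL^2z^2/\tau^2. \tag{18}$$

If $\log2<|x|\le N$, then some $\omega$ has $\omega|x|\in[\log2,\,2\log2]$, and so $1-\cos\omega x\ge1/5$. Thus

$$Y_0\ge1+\big(L^2/5-\tfrac32\big)\sqrt{s/\tau}. \tag{19}$$

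*Components $i\ge1$.* Let $\alpha_i=(2/3)^i$ and $v_i(\tau)=(\cos\tau^{1-\alpha_i},\ \sin\tau^{1-\alpha_i})$. Define

$$u_i(\tau)=\tau^{\alpha_i-1/2}v_i(\tau),\qquad n_i(\tau)=\tau^{-1/2}v_i(\tau).$$

Property (a) follows by differentiation. Property (b) holds because $\varphi(0)=1$ and $\langle n_i(\tau),u_i(\tau)\rangle\ge0$. Also $Y_i\ge-\sqrt{s/\tau}$, which together with (19) proves the second case of (c).

For the first case, put $r_i=\tau^{\alpha_i}$ and $\zeta_i=s^{1-\alpha_i}-\tau^{1-\alpha_i}$. By the mean value theorem, $z/(6r_i)\le|\zeta_i|\le2z/r_i$. We have

$$\sqrt\tau\,Y_i=s^{\alpha_i-1/2}(1-\cos\zeta_i)+\big(\tau^{\alpha_i-1/2}-s^{\alpha_i-1/2}\big).$$

If $z>r_i$, this gives

$$\tau Y_i\ge-O(r_iz/\tau)\ge-O(z^2/\tau).$$

If $z\le r_i$, it gives $\tau Y_i\ge cz^2/r_i-O(r_iz/\tau)$. Since $r_i^3\le\tau^2$, the arithmetic-geometric mean inequality then yields

$$\tau Y_i\ge cz^2/r_i-O(1).$$

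The $O(L)$ negative terms of size $O(z^2/\tau)$ are absorbed by (18). Setting $r_0=\tau$, we obtain

$$\tau\sum_{i=0}^IY_i\ge c\sum_{i:\ z\le r_i}\frac{z^2}{r_i}-O(L).$$

This proves (c) when $z<3$. When $z\ge3$, we have $r_I\le e<z\le r_0$. So some $i$ satisfies $r_i^{2/3}=r_{i+1}<z\le r_i$, and for this $i$ we have $z^2/r_i\ge\sqrt z$. ■
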